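# Superlinear convergence without nondegeneracy for analytic unconstrained discrete-time optimal control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The stagewise Newton procedure computes a Newton step for a discrete-time optimal control (DTOC) problem with work proportional to the number of stages. The fast local convergence of its globalizations rests on a regularity condition at the solution. When the Hessian is singular there, they can be very slow.

In this paper we show that no such condition is needed if the problem is real analytic and has a bounded level set. We give a deterministic algorithm which, in exact arithmetic, converges with Q-order $\theta>1$ to a point satisfying the second order necessary conditions. The Hessian at that point may have any rank, and the point need not be isolated. After a finite initial phase, whose length we do not bound, each iteration takes one stagewise Newton step and one linear combination of a fixed number of earlier iterates. The order $\theta$ depends on the problem. We prove that this dependence is unavoidable, already with two control variables, for every deterministic method that evaluates derivatives of bounded order at a fixed number of points per iteration.

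## 1 Introduction

The dynamic structure of a discrete-time optimal control (DTOC) problem makes Newton's method affordable even when the number of stages is large. We consider the unconstrained problem

$$
\begin{array}{l}
\min\ \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N)\\
y_{i+1}=T_i(y_i,x_i),\quad i=1,\ldots,N-1,\qquad y_1=\bar y_1,
\end{array}
\tag{P}
$$

with states $y_i\in R^{n_y}$ and controls $x_i\in R^{n_x}$. Eliminating the states leaves a function $f$ of $x\in R^n$, where $n=n_x(N-1)$. We write $g$ and $H$ for its gradient and Hessian. If all $L_i$ and $T_i$ are real analytic, so is $f$.

Differential dynamic programming (DDP) [14] and the stagewise Newton procedure of Pantoja [17] need $O(N)$ operations per iteration. Coleman and Liao [2] and Liao [13] made these procedures globally convergent while keeping their fast rate at solutions where $H$ is positive definite. Liao reports that his basic dogleg algorithm can become very slow when $H$ is singular at the solution, and he asks for the stronger convergence properties of the Moré–Sorensen method [15]. We address the question behind these remarks: can a method with one Newton step per iteration converge superlinearly however singular the solution is?

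The results we know of assume some regularity or use more information.

- Regularized Newton and trust region methods converge superlinearly under error bounds with exponent equal or close to one [11, 18, 19, 22]. This already excludes $f(x)=x^4$.
- Accelerations of Newton's method at singular points assume a particular structure of the singularity [3, 8]. Davis, Drusvyatskiy and Jiang [4] obtain nearly linear convergence of a gradient method under fourth order growth.
- Tensor methods are superlinear on uniformly convex functions if the order of the derivatives is high enough for the degree of convexity [5].
- Deflation [10, 12] restores quadratic convergence for polynomial systems by appending equations built from higher derivatives.

We answer the question for all real analytic problems with a bounded level set. Theorem 2.5 gives convergence with Q-order $\theta>1$ to a second order stationary point, with no assumption on rank, growth, convexity or isolation. Theorem 3.1 shows that no deterministic method using derivatives of bounded order has an order per evaluation that stays away from one on this class. Theorem 2.5 applies to any analytic objective with a bounded level set; the dynamic structure is what makes the iterations cheap.

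Our algorithm follows the stationary points of $f(x)+\frac\mu2\|x-z\|^2$ as $\mu\to0$. A generic $z$ is the device of the homotopy methods of Chow, Mallet-Paret and Yorke [1]. Extrapolation in a fractional power of $\mu$ is the power series end game of Morgan, Sommese and Wampler [16]. Stoer, Wechs and Mizuno [20] use the square root of the parameter to obtain superlinear convergence for degenerate linear complementarity problems.

The additional ingredient here is Lemma 2.1. For almost every $z$, the inverse of the regularized Hessian along these paths is $O(1/\mu)$, whatever the singularity. This lets us decrease $\mu$ superlinearly and still correct each extrapolated point with a single Newton step.

Throughout, $\|\cdot\|$ is the $l_2$ norm and arithmetic is exact. A sequence $x^k\to x^*$ has Q-order (at least) $\theta$ if $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^\theta$ for some $C$ and all large $k$.

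## 2 Description of the algorithm

In this section $\hat x$ is the starting point and $B$ is the open unit ball around it. We make one assumption.

**Assumption A.** The function $f:R^n\to R$ is real analytic, and for a given $\epsilon_0\in(0,1]$ the set $\Omega=\{x:f(x)\le f(\hat x)+\epsilon_0\}$ is bounded.

### 2.1 The regularized stagewise Newton step and its paths

For a *center* $z\in R^n$ and $\mu>0$ put

$$
F_\mu(x)=f(x)+\frac\mu2\|x-z\|^2,\qquad
\mathcal N_\mu(x)=x-(H(x)+\mu I)^{-1}\nabla F_\mu(x).
$$

In (P) this adds $\frac\mu2\|x_i-z_i\|^2$ to $L_i$, so one pass of the stagewise Newton procedure yields $\mathcal N_\mu(x)$. The same pass decides whether $H(x)+\mu I$ is positive definite, since this holds exactly when all its $n_x\times n_x$ pivots are positive definite [2, 17]. Otherwise we regard $\mathcal N_\mu(x)$ as undefined.

We call a set or map *tame* if it is globally subanalytic. This means that it can be defined by a first order formula from polynomial inequalities and restrictions of analytic functions to compact cubes. The set $\Omega$ and the restrictions of $f,g,H$ to cubes are tame. We use the following standard facts [6, 7].

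**(T1)** Tame sets are Borel. A tame null subset of $R$ is finite. The closure of a tame null subset of $R^n$ is null.

**(T2)** (Cell decomposition and monotonicity.) Let $W\subset R^l\times R\times R^n$ be tame, and let every fiber $\{x:(\alpha,s,x)\in W\}$ be discrete. Then there is an integer $b$ such that, for every $\alpha$, the set $\{(s,x):(\alpha,s,x)\in W\}$ is a union of at most $b$ points and at most $b$ graphs. Each graph is that of a tame $C^1$ map $s\mapsto x(s)$ on an open interval, with monotone components.

**(T3)** (Puiseux expansion.) For small $\mu>0$, a tame real function of $\mu$ equals a convergent series $\sum_{i\ge i_0}a_i\mu^{i/c}$, with integers $i_0$ and $c\ge1$. In particular it has a finite or infinite limit at $0$. If it is positive, it exceeds some power of $\mu$ for all small $\mu$.

Let
$$Z(z,\mu)=\{x\in\Omega:\ g(x)+\mu(x-z)=0\}.$$
We call $z\in B$ *regular* if $g(z)\ne0$ and there are $K,\bar\mu>0$ such that

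$$
\|(H(x)+\mu I)^{-1}\|\le K/\mu\qquad\text{for all }0<\mu<\bar\mu,\ x\in Z(z,\mu).
\tag{1}
$$

The existence of the inverse is part of the condition. For convex $f$, (1) holds with $K=1$. Without convexity it still holds generically.

**Lemma 2.1** *Under Assumption A, the points of $B$ that are not regular lie in a closed null set.*

**Proof.** Put $\Phi_\mu(x)=x+g(x)/\mu$. Then $Z(z,\mu)=\Omega\cap\Phi_\mu^{-1}(z)$ and $\Phi_\mu'(x)=(H(x)+\mu I)/\mu$.

Consider the tame set of pairs $(z,\mu)$ for which $\Phi_\mu'$ is singular at some point of $Z(z,\mu)$. By Sard's theorem its section at each fixed $\mu$ is null. By Fubini's theorem its section at almost every $z$ is null, and hence finite by (T1). So for almost every $z$ the inverses in (1) exist when $\mu$ is small.

To bound them, let $Z'(z,\mu)$ consist of the points of $Z(z,\mu)$ at which $\Phi'_\mu$ is nonsingular. This set is discrete, and finite by (T2). For $l=1,\ldots,n$ define the tame function

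$$
K_l(z,\mu)=\max\{\|\Phi_\mu'(x)^{-1}e_l\|_1:\ x\in Z'(z,\mu)\},
$$

with value $0$ if the set is empty.

Apply (T2) to the fibers $Z'(z,\mu)$. Here $s$ is the $l$-th coordinate of $z$, and $\alpha$ consists of $\mu$ and the other coordinates. On each graph, differentiating $\Phi_\mu(x(s))=z$ gives $x'(s)=\Phi_\mu'(x(s))^{-1}e_l$. The components of $x(s)$ are monotone and $x(s)\in\Omega$, so $\int\|x'(s)\|_1\,ds\le n\operatorname{diam}\Omega$. Therefore

$$
\int_R K_l(z,\mu)\,ds\le b\,n\operatorname{diam}\Omega ,
$$

with $b$ independent of $\alpha$. Integrating over the other coordinates shows that $\int_BK_l(z,\mu)\,dz$ is bounded independently of $\mu$.

By (T3), $K_l(z,\mu)$ has a limit in $[0,\infty]$ as $\mu\to0$, for every $z$. By Fatou's lemma this limit is finite for almost every $z\in B$. Since $\mu\|(H(x)+\mu I)^{-1}\|\le\sum_lK_l(z,\mu)$ on $Z'(z,\mu)$, condition (1) holds for almost every $z\in B$.

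Finally, $f$ is not constant because $\Omega$ is bounded, so the analytic map $g$ vanishes only on a null set. The points that are not regular thus form a tame null set, and (T1) completes the proof. □

**Lemma 2.2** *Let $z$ be regular. After $\bar\mu$ is decreased, the following hold for $0<\mu<\bar\mu$.*

*(a) The set $Z(z,\mu)$ consists of the values of finitely many curves $\gamma(\mu)=X(\mu^{1/c})$. For each curve, $c$ is a positive integer and $X$ is analytic near $0$.*

*(b) There is $a>0$, independent of $\mu$, such that every $x\in\Omega$ with $\|\nabla F_\mu(x)\|\le\mu^a$ satisfies $\|x-\gamma(\mu)\|<\mu^2$ for one of these curves.*

**Proof.** By (1) the sets $Z(z,\mu)$ are discrete. Apply (T2) with $s=\mu$, and decrease $\bar\mu$ until only graphs over all of $(0,\bar\mu)$ remain. These are bounded, so (T3) gives (a).

For (b), consider the compact set of $x\in\Omega$ whose distance from every point of $Z(z,\mu)$ is at least $\mu^2$. Let $\phi(\mu)$ be the minimum of $\|\nabla F_\mu\|$ on this set, or $1$ if the set is empty. The function $\phi$ is positive and tame. By (T3), $\phi(\mu)>\mu^a$ for some $a>0$ and all small $\mu$. □

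We call these curves *branches*. The least possible $c$ in (a) is the *winding number* of the branch. For example, $f(x)=x^4$ and $z=1$ give the equation $4x^3=\mu(1-x)$ and the winding number $3$.

### 2.2 An extrapolated Newton algorithm

The following procedure tries to follow a branch, using a guess $c$ for its winding number. The integer $j$ sets the size of a trust region. We write $d^k=x^{k+1}-x^k$.

**Procedure 1** [$run(x^0,z,\mu_0,c,j)$]

**Step 1.** Set
$$m=2c,\qquad\theta=1+\frac1{10c},\qquad \mu_{k+1}=\mu_k^{\theta},\qquad t_k=\mu_k^{1/c}\qquad(k\ge0).$$

**Step 2.** Generate starting values. Put $x=x^0$ and $\mu=\mu_0$.

**For** $k=1,\ldots,m-1$ **do**

- (i). While $\mu>\mu_k$, set $\mu\leftarrow\max\{\mu-\mu^3,\mu_k\}$ and then $x\leftarrow\mathcal N_\mu(x)$.
- (ii). Put $x^k=x$.

**End**

**Step 3.** Extrapolate and correct.

**For** $k=m-1,m,\ldots$ **do**

- (i). Let $p^{k+1}$ be the value at $t_{k+1}$ of the polynomial of degree less than $m$ that interpolates $(t_i,x^i)$ for $i=k-m+1,\ldots,k$.
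- (ii). Put $x^{k+1}=\mathcal N_{\mu_{k+1}}(p^{k+1})$.
- (iii). Stop unless

$$
p^{k+1}\in\Omega,\qquad \|x^{k+1}-p^{k+1}\|\le\mu_{k+1},\qquad
\|d^k\|\le\Delta_k:=j\min\{t_k,\|d^{k-1}\|^\theta\}.
\tag{2}
$$

**End**

A run also stops if it meets an undefined Newton step.

The main algorithm supplies starting points by the trust region method of Moré and Sorensen. We need only the following property of that method [15, Section 4]. On a $C^2$ function whose initial level set is compact, it never increases the function. It either terminates at, or has as a limit point, a stationary point with positive semidefinite Hessian.

**Algorithm 1**

**Initialization.** Choose centers $z^{(1)},z^{(2)},\ldots$ in $B$ so that each point of some dense subset of $B$ occurs infinitely often.

**For** $j=1,2,\ldots$ **do**

- (i). Put $z=z^{(j)}$ and $\mu_0=2^{-j}\epsilon_0$. Choose a point $x$ with $F_{\mu_0}(x)\le F_{\mu_0}(\hat x)$, for instance the best point found so far.
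- (ii). Apply the Moré–Sorensen method to $F_{\mu_0}$, starting from $x$, until it reaches a point $x^0$ with

$$
\|\nabla F_{\mu_0}(x^0)\|<\mu_0^{\,j}\quad\text{and}\quad H(x^0)+(\mu_0+\mu_0^{\,j})I\ \text{ positive definite}.
\tag{3}
$$

- (iii). For $c=1,\ldots,j$ call $run(x^0,z,\mu_0,c,j)$.

**End**

Every $x$ with $F_{\mu_0}(x)\le F_{\mu_0}(\hat x)$ satisfies

$$
f(x)\le f(\hat x)+\epsilon_0/4.
\tag{4}
$$

Hence the level set in (ii) is compact. Condition (3) holds in a neighborhood of any stationary point of $F_{\mu_0}$ with positive semidefinite Hessian, so (ii) ends after finitely many steps.

Theorem 2.5 rests on two lemmas. The first says that any run which never stops converges superlinearly, whether or not its guess $c$ is correct.

**Lemma 2.3** *If a run never stops, its iterates converge to a point $x^*\in\Omega$ with $g(x^*)=0$ and $H(x^*)$ positive semidefinite. For all large $k$,*

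$$
\|x^{k+1}-x^*\|\le3j\,\|x^k-x^*\|^\theta .
$$

**Proof.** By (2), $\|d^k\|\le jt_k$ for $k\ge m-1$, and $\sum t_k<\infty$. So $x^k$ converges to some $x^*$. Also $p^k\to x^*$, and hence $x^*\in\Omega$.

The matrices $H(p^k)+\mu_kI$ are positive definite, and
$$\nabla F_{\mu_k}(p^k)=-(H(p^k)+\mu_kI)(x^k-p^k)\to0.$$
This gives the two necessary conditions.

For large $k$ we have $\|d^{k+1}\|\le j\|d^k\|^\theta\le\frac14\|d^k\|$. Thus
$$\|x^{k+1}-x^*\|\le\tfrac43\|d^{k+1}\|\le\tfrac13\|d^k\|,$$
which implies $\|d^k\|\le\frac32\|x^k-x^*\|$. Therefore $\|x^{k+1}-x^*\|\le\frac43j(\frac32)^\theta\|x^k-x^*\|^\theta$, and $\theta\le2$ gives the stated constant. □

The second lemma says that a correct guess eventually produces such a run.

**Lemma 2.4** *Let $z$ be regular. Let $\gamma$ be a branch with winding number $c$ along which $H(\gamma(\mu))+\mu I$ is positive definite. There is $j_0$ with the following property. If $j\ge j_0$, $\mu_0=2^{-j}\epsilon_0$, the point $x^0$ satisfies (4), and $\|x^0-\gamma(\mu_0)\|\le\mu_0^2$, then $run(x^0,z,\mu_0,c,j)$ never stops.*

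**Proof.** Below, $j$ is large and $C$ denotes constants independent of $j$, $k$ and $x^0$. We first ignore the tests (2) and show that all Newton steps are defined and that

$$
\|x^k-\gamma(\mu_k)\|\le\mu_k^2\qquad(k\ge0).
\tag{5}
$$

*The Newton step.* Let $L\ge1$ be a Lipschitz constant of $H$ on a ball containing all points within distance $1$ of $\Omega$. We may take $K\ge1$ in (1). If $\|p-\gamma(\mu)\|\le\mu/(2KL)$, then (1) shows that all eigenvalues of $H(p)+\mu I$ are at least $\mu/(2K)$. So $\mathcal N_\mu(p)$ is defined, and Taylor's formula gives

$$
\|\mathcal N_\mu(p)-\gamma(\mu)\|\le\frac{KL}{\mu}\|p-\gamma(\mu)\|^2 .
\tag{6}
$$

*The starting values.* Differentiating $\nabla F_\mu(\gamma(\mu))=0$ gives $\gamma'=-(H(\gamma)+\mu I)^{-1}(\gamma-z)$. Hence $\|\gamma'(\mu)\|\le C/\mu$.

Suppose $\|x-\gamma(\mu)\|\le\mu^2$, and let $\tilde\mu\in[\mu-\mu^3,\mu]$ be the next parameter in Step 2. Then $\tilde\mu\ge\frac34\mu$, so $\|x-\gamma(\tilde\mu)\|\le C\tilde\mu^2$. By (6), the error after the Newton step is at most $C\tilde\mu^3\le\tilde\mu^2$. This proves (5) for $k\le m-1$.

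*The extrapolation.* Suppose (5) holds up to some $k\ge m-1$. For every $i$ we have $t_{i+1}/t_i\le t_0^{\theta-1}\le\frac12$. So for distinct $i,l\le k$,
$$|t_{k+1}-t_l|\le t_l\le2|t_i-t_l|.$$
Each Lagrange weight in $p^{k+1}$ therefore has modulus at most $2^{m-1}$. By (5), the errors in the data change $p^{k+1}$ by at most $C\mu_{k-m+1}^2$.

The exact data are values of the analytic map $X(t)=\gamma(t^c)$. Their interpolation error at $t_{k+1}$ is at most

$$
C\prod_{l=k-m+1}^{k}|t_{k+1}-t_l|\le Ct_{k-m+1}^{\,m}=C\mu_{k-m+1}^2 .
$$

Bernoulli's inequality gives $\theta^{-m}\ge1-m(\theta-1)=\frac45$, so $\mu_{k-m+1}\le\mu_{k+1}^{4/5}$. Consequently

$$
\|p^{k+1}-\gamma(\mu_{k+1})\|\le C\mu_{k+1}^{8/5}.
\tag{7}
$$

Now (6) applies and yields $\|x^{k+1}-\gamma(\mu_{k+1})\|\le C\mu_{k+1}^{11/5}\le\mu_{k+1}^2$. This proves (5).

*The tests.* By (5) and (7), the point $x^0$ and all $p^{k+1}$ lie within $Ct_0$ of $X(0)$. Since $x^0$ satisfies (4), all $p^{k+1}$ lie in $\Omega$. The same two bounds give $\|x^{k+1}-p^{k+1}\|\le C\mu_{k+1}^{8/5}\le\mu_{k+1}$.

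For the last test we use $g(X(t))=-t^c(X(t)-z)$. It implies $g(X(0))=0$, so $X(0)\ne z$ because $z$ is regular. Since $g$ is locally Lipschitz, it also implies $\|X(t)-X(0)\|\ge t^c/C$ for small $t>0$. Hence

$$
X(t)=X(0)+h\,t^\kappa+O(t^{\kappa+1}),\qquad h\ne0,\quad1\le\kappa\le c .
$$

Both $\mu_k^2/t_k^\kappa$ and $t_{k+1}/t_k$ tend to $0$ as $j\to\infty$, uniformly in $k$. So (5) gives

$$
\tfrac12\|h\|t_k^\kappa\le\|d^k\|\le2\|h\|t_k^\kappa\qquad(k\ge0).
$$

Since $t_k=t_{k-1}^\theta$, we obtain $\|d^k\|\le C\min\{t_k,\|d^{k-1}\|^\theta\}$. This is at most $\Delta_k$ once $j\ge C$. □

**Theorem 2.5** *Under Assumption A, Algorithm 1 enters, after finitely many steps, a run that never stops. Let $c$ be the parameter of that run. Its iterates converge with Q-order*

$$
\theta=1+\frac1{10c}>1
$$

*to a point $x^*\in\Omega$ at which $g(x^*)=0$ and $H(x^*)$ is positive semidefinite. The same holds if one fixed center $z$ is used throughout, for every $z\in B$ outside a closed null set.*

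**Proof.** By Lemma 2.1, every dense subset of $B$ contains a regular point. So in either version some regular center $z$ is used for infinitely many $j$.

Suppose that every run stops. Then the algorithm reaches arbitrarily large $j$ with this center. For such $j$, (3), (4) and Lemma 2.2(b) give a branch $\gamma$ with $\|x^0-\gamma(\mu_0)\|<\mu_0^2$.

By (3), every eigenvalue of $H(\gamma(\mu_0))+\mu_0I$ is at least $-\mu_0^{\,j}-L\mu_0^2$. This exceeds $-\mu_0/K$ for large $j$. By (1), no eigenvalue lies in $(-\mu_0/K,\mu_0/K)$. So the matrix is positive definite. By continuity and (1), it is positive definite along the whole branch.

There are finitely many branches. We may therefore take $j$ larger than all their winding numbers and all the thresholds $j_0$ in Lemma 2.4. Step (iii) then calls the run whose parameter is the winding number of $\gamma$. That run never stops, a contradiction.

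Hence some run never stops, and Lemma 2.3 applies to it. □

### 2.3 The cost and order of the proposed algorithm

An iteration of Step 3 evaluates the problem functions and their first two derivatives along one trajectory, that of $p^{k+1}$. It makes one stagewise Newton pass, which takes $O(N(n_x+n_y)^3)$ operations. The extrapolation adds $O(cNn_x+c^2)$ operations and stores $2c$ control vectors.

In the final run, $\|x^k-x^*\|\le j\sum_{i\ge k}t_i$ for $k\ge m-1$. Accuracy $\epsilon$ is therefore reached after

$$
\frac{\log\log(1/\epsilon)}{\log\theta}+O(1)
$$

iterations in all. The last term depends on the problem but not on $\epsilon$.

The order can be bounded in terms of the singularity alone. The *multiplicity* of a stationary point is its multiplicity as a zero of the complex extension of $g$. It is finite when that zero is isolated in $\mathbb C^n$.

**Corollary 2.6** *Suppose that Assumption A holds and that every stationary point in $\Omega$ has multiplicity at most $M$. If step (iii) of Algorithm 1 is restricted to $c\le\min\{j,M\}$, then Theorem 2.5 holds with $\theta\ge1+1/(10M)$, whatever the number of stages.*

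**Proof.** It suffices to show that every winding number $c$ is at most $M$. Let $\gamma(\mu)=X(\mu^{1/c})$. The $c$ series $X(\zeta t)$ with $\zeta^c=1$ are distinct. Otherwise $X$ would be a series in $t^e$ for a divisor $e>1$ of $c$, and $c$ would not be minimal.

For small $t>0$ these series give $c$ distinct complex zeros of $g(x)+t^c(x-z)$, all tending to $X(0)$ as $t\to0$. A small holomorphic perturbation preserves the total multiplicity of the zeros near an isolated zero [9, Chapter 5]. Hence $c\le M$. □

**Remark 1.** In general $x^*$ may be a degenerate saddle point. It is a global minimizer if $f$ is convex. It is also a global minimizer if $f(\hat x)+\epsilon_0$ is close enough to $\min f$, because by Sard's theorem and (T1) the function $f$ has only finitely many critical values on $\Omega$.

**Remark 2.** The dense sequence of centers serves only to make the guarantee deterministic. One center drawn uniformly from $B$ works with probability one.

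## 3 A limit on the attainable order

In one variable, the order need not depend on the singularity. Schröder's classical iteration, which is Newton's method applied to $g/g'$, converges quadratically near every isolated zero of an analytic $g$. We show that nothing of this kind is possible in two variables. Any function of two variables is the objective of a problem (P) with $N=3$, $n_x=1$ and $n_y=2$, in which the state stores the controls.

A *method using $r$-fold information* chooses query points $P_1,P_2,\ldots\in R^2$. Each is an arbitrary deterministic function of the derivatives of $f$ of orders $0,\ldots,r-1$ at the earlier points. Memory and arithmetic are unrestricted. As in the theory of maximal order [21], the proof alters $f$ without altering the answers already given.

**Theorem 3.1** *For every integer $r\ge1$ and every $\rho>1$ there are an integer $q\ge2$ and a constant $C$ with the following property. For each method using $r$-fold information, there is a real analytic $f:R^2\to R$ with bounded level sets and exactly one stationary point $x^*$ such that*

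$$
\|P_k-x^*\|\ge\exp(-C\rho^k)\qquad\text{for all }k\ge1 .
$$

*The point $x^*$ is the global minimizer and has multiplicity $2q-1$.*

**Proof.** Choose an integer $J\ge1$ with $(4rJ+4)^{1/J}\le\rho$, and put

$$
\nu=4rJ,\qquad q=(2\nu)^{J+1},\qquad\delta_{l+1}=\delta_l^{\,\nu+4}\quad(l\ge0).
$$

The number $\delta_0>0$ is taken small enough for the inequalities below. It depends only on $r$ and $J$. We write $P_k=(\xi_k,\eta_k)$.

*The functions.* Let $\mathcal A$ be the Banach algebra of bounded holomorphic functions on $\{|\operatorname{Im}\xi|<\frac12,\ |\operatorname{Im}\eta|<\frac12\}$ that are real on $R^2$. Its norm $|\cdot|_{\mathcal A}$ is the supremum norm. By Cauchy's estimate, the first partial derivatives of $\phi\in\mathcal A$ are bounded by $2|\phi|_{\mathcal A}$ on $R^2$.

For real $s$, the functions $\tanh(\xi-s)$ and $\tanh(\eta-s)$ have norm at most $1$. Also $|\tanh s|\ge\frac12\min\{|s|,1\}$.

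We consider

$$
f=u^2+wU+v^{2q},\qquad U=\frac{u^2}{1+\eta^2},
\tag{8}
$$

where $v$ depends only on $\xi$, and $u-\eta$, $v-\xi$ and $w$ belong to $\mathcal A$ and have norm at most $1/100$. Since $|1+\eta^2|\ge\frac34+(\operatorname{Re}\eta)^2$, we have $U\in\mathcal A$ and $|U|_{\mathcal A}\le2$. On $R^2$ we have $U\ge u^2/(2+2u^2)$.

Every such $f$ is nonnegative and has bounded level sets. With $W=w/(1+\eta^2)$,

$$
f_\eta=u\,[\,2(1+W)u_\eta+uW_\eta\,].
$$

The bracket is positive on $R^2$, because $|W|\le0.01$, $u_\eta\ge0.98$ and $|uW_\eta|\le0.03$. So a stationary point has $u=0$, and then $f_\xi=2qv^{2q-1}v'$ forces $v=0$. There is exactly one point with $u=v=0$. In the local coordinates $\tilde u=u\sqrt{1+W}$ and $v$, the function is $\tilde u^2+v^{2q}$. The multiplicity is therefore $2q-1$.

*The phases.* Start with $u=\eta$, $v=\xi$ and $w=0$. Divide the queries into phases $l=0,1,\ldots$ of $J$ queries each. Let $a_l$ be the real zero of $v$ at the start of phase $l$. We shall arrange the following.

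- (a) In phase $l$, each of $u,v,w$ changes by at most $J\delta_l$ in norm, and no answer already given changes.
- (b) $|a_{l+1}-a_l|\le\delta_l^{\nu+2}$, and every query of phase $l$ satisfies $|\xi_k-a_{l+1}|\ge\delta_l^{\nu+3}$.

By (a), the norm restrictions in (8) remain valid. By (b), a query of phase $i$ satisfies

$$
|\xi_k-a_l|\ge\delta_i^{\nu+3}-\sum_{h>i}\delta_h^{\nu+2}\ge3\delta_{i+1}\qquad(l>i).
\tag{9}
$$

Assume that the phases before $l$ have been constructed, and write $\delta=\delta_l$ and $a=a_l$. Call the $s$-th query of phase $l$ *near* if $|\xi_k-a|\le2^{-s}\delta$. Call all other queries *far*, including all those of earlier phases.

For $1\le s\le J$, let $\omega_s(\xi)$ be the product of $\tanh^r(\xi-\xi_k)$ over the far queries that precede the $s$-th query of the phase. Let $\omega_{J+1}$ be the same product at the end of the phase. For $1\le s\le J+1$ we have $|\omega_s|_{\mathcal A}\le1$ and

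$$
|\omega_s(\xi)|\ge\delta^\nu\qquad\text{for real }\xi\text{ with }|\xi-a|\le2^{-s}\delta .
\tag{10}
$$

Indeed, by (9) a query of phase $i<l$ has $|\xi-\xi_k|\ge2\delta_{i+1}$. The earlier phases thus contribute at least $(\delta_1\cdots\delta_l)^{rJ}\ge\delta^{2rJ}$. A preceding far query of phase $l$ has $|\xi-\xi_k|\ge2^{-s}\delta\ge2\delta^2$. These queries also contribute at least $\delta^{2rJ}$.

*Answering the queries.* Put $\beta_s=\delta^{(2\nu)^s}$ for $0\le s\le J$. We answer each query using the current $f$. But if the $s$-th query $P$ is near, we first make sure that $|u(P)|\ge\beta_s$.

Suppose that $|u(P)|<\beta_s$. At each preceding near query, $|u|\ge\beta_{s-1}$. Since $u$ is $2$-Lipschitz in the maximum norm, that query differs from $P$ in some coordinate by at least $(\beta_{s-1}-\beta_s)/2\ge2\beta_{s-1}^2$.

For each preceding near query, multiply $\omega_s$ by the corresponding factor $\tanh^r(\xi-\xi_k)$ or $\tanh^r(\eta-\eta_k)$. The resulting function $\pi$ has norm at most $1$ and vanishes to order $r$ at every preceding query. By (10),

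$$
\delta|\pi(P)|\ge\delta^{\nu+1}\beta_{s-1}^{2rJ}\ge\beta_{s-1}^{2\nu}=\beta_s .
$$

Replace $u$ by $u\pm\delta\pi$, with the sign that increases $|u(P)|$. This gives $|u(P)|\ge\beta_s$. It preserves the earlier answers and the values of $u$ at the earlier queries.

At the end of the phase, every near query satisfies $U(P_k)\ge\beta_J^2/4$.

*Moving the minimizer.* Since $J\delta<1$, there is a real $a'$ with $|a'-a|\le\delta^{\nu+2}$ and $|a'-\xi_k|\ge\delta^{\nu+3}$ for all $J$ queries of the phase. Put

$$
\omega=\omega_{J+1},\qquad\lambda=v(a')/\omega(a'),\qquad\tilde v=v-\lambda\omega .
$$

Then $\tilde v(a')=0$, and (10) gives $|\lambda|\le2\delta^2\le\delta$. Moreover

$$
v^{2q}-\tilde v^{2q}=\lambda\omega E,\qquad E=\sum_{i=0}^{2q-1}v^i\tilde v^{\,2q-1-i}.
$$

This change is invisible at the far queries. We hide it at the near queries by changing $w$.

Near $\xi=a$, regard $E$ as a function of $\tau=\tanh(\xi-a)$. On the complex disc $|\tau|\le2\delta$ we have $|\xi-a|\le3\delta$, so $|v|,|\tilde v|\le7\delta$ and

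$$
|E|\le2q(7\delta)^{2q-1}\le\delta^q .
$$

Let $S$ be the Hermite interpolation polynomial of $E$ in the variable $\tau$. Its nodes are the $\tau$-values of the near queries, each listed $r$ times; put $S=0$ if there are none. The nodes lie in $|\tau|\le\delta$. By Cauchy's formula on $|\tau|=2\delta$, a divided difference of order $i$ is at most $2\delta^{q-i}$ in modulus, even when nodes coincide. The Newton form of $S$ gives

$$
|S|_{\mathcal A}\le\sum_{i<rJ}2^{i+1}\delta^{q-i}\le\delta^{q-rJ}.
$$

Define polynomials $\chi$ and $\psi$ in $U$ by

$$
\chi=\prod_{P_k\text{ near}}\Bigl(1-\frac U{U(P_k)}\Bigr)^r=1-U\psi .
$$

Expanding the product shows that $|\psi|_{\mathcal A}\le(1+8/\beta_J^2)^{rJ}\le\beta_J^{-3rJ}$. Put $\tilde w=w+\lambda\omega S\psi$. Since $q=8rJ(2\nu)^J$,

$$
|\tilde w-w|_{\mathcal A}\le\delta^{\,1+q-rJ-3rJ(2\nu)^J}\le\delta .
$$

Replacing $(v,w)$ by $(\tilde v,\tilde w)$ changes $f$ by

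$$
\lambda\omega S(1-\chi)-\lambda\omega E=\lambda\omega\,[\,(S-E)-S\chi\,].
$$

At each far query, $\omega$ vanishes to order $r$. At each near query, both $S-E$ and $\chi$ vanish to order $r$. So no answer changes. This establishes (a) and (b) with $a_{l+1}=a'$.

*The limit.* By (a), the functions $u-\eta$, $v-\xi$ and $w$ converge in $\mathcal A$, and hence so do all their derivatives on $R^2$. The limit $f$ has the form (8) and agrees with every answer. Applied to this $f$, the method therefore generates the same points $P_k$.

The first coordinate of its stationary point is $\lim a_l$. By (9),

$$
\|P_k-x^*\|\ge\delta_{\lceil k/J\rceil}\ge\exp(-C\rho^k),\qquad C=(\nu+4)\log(1/\delta_0).\qquad\square
$$

Now suppose that a method eventually makes at most $s$ queries per iteration, and let $\theta>1$ be given. Count each iterate as one further query and choose $\rho>1$ with $\rho^{s+1}<\theta$. Theorem 3.1 gives a problem satisfying Assumption A on which the iterates do not converge to the unique stationary point with Q-order $\theta$. A finite initial phase affects only the constant in the exponent.

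## 4 Concluding remarks

For analytic DTOC problems with a bounded level set, a singular Hessian never prevents superlinear convergence at the cost of one stagewise Newton step per iteration. It can, however, force the order arbitrarily close to one.

For multiplicity $M$, Corollary 2.6 attains the order $1+1/(10M)$. For fixed $r$, the construction in Theorem 3.1 limits the order per evaluation to $1+O((\log\log M)^2/\log M)$ along a sequence of multiplicities. The exact dependence on $M$ remains open.

Our convergence results are asymptotic. We have not bounded the work done before the final run, analyzed rounding errors, or tested the algorithm numerically. The constants were chosen to keep the proofs short, and at a nonsingular minimizer the ordinary Newton iteration is faster. We also do not know whether the DDP step can replace the Newton step in Procedure 1. That would require an estimate like (6) for DDP as its pivots become singular.
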